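# Asymptotic equality of the eigenvalues of sample correlation and covariance matrices of factor models – a short proof under a fourth moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $T$ observations of an $N$-dimensional factor model, where $N/T\to c\in(0,\infty)$. Akama and Tian (2024) proved that, almost surely, the eigenvalues of the sample correlation matrix are uniformly asymptotic to those of the sample covariance matrix of the standardized data, even when the population correlation matrix is unbounded. We give a short proof from first principles. It applies one elementary lemma on sums of small independent terms twice: across the coordinates, and then across time. No variable is truncated and no cases are distinguished. The proof needs only a finite fourth moment of the noise, so it removes one hypothesis of the original theorem, and this moment condition cannot be weakened. We also recover the limits of the leading eigenvalues and of the broken-stick rule in the examples of Akama and Tian.

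## 1 Introduction

Principal component analysis is often carried out on the sample correlation matrix $\mathbf C$, whereas most of random matrix theory concerns the sample covariance matrix $\mathbf S$. The standard way to pass from one to the other is to show that all $N$ sample variances are simultaneously close to their population values.

For i.i.d. entries with a finite fourth moment, this follows from a uniform law of large numbers of Bai and Yin (1993, Lemma 2), and Jiang (2004) carried out the comparison of $\mathbf C$ with $\mathbf S$. El Karoui (2009) treated linear models with a bounded population correlation matrix, assuming logarithmically more than four moments. Heiny (2022, Theorems 1.2 and 2.1) reduced the assumption to four moments. His theorems are stated for centered linear models with a bounded coefficient matrix, and they also give a rate when $N/T\to0$. Both authors first replace the entries by truncated and recentered ones, and estimate the effect of the replacement. For second-order results with diverging spikes, see Zhou and Yin (2026).

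Akama and Tian (2024) studied the $K$-factor model
$$\mathbf X=\mathbf M+\mathbf L\mathbf F+\mathbf\Lambda\mathbf\Psi,$$
in which $\mathbf L$ and $\mathbf\Lambda$ may be unbounded and the factors need only two moments. Their fundamental result (Theorem 2.4 there) compares all eigenvalues multiplicatively. It has two separate proofs, under two alternative hypotheses.

- If $\mathbf\Lambda$ is diagonal, they use the lemma of Bai and Yin.
- Under El Karoui's moment condition, they truncate and recenter the noise, bound the resulting error through spectral norms, apply Talagrand's inequality conditionally on $\mathbf F$, and compare conditional medians with conditional means.

We replace both proofs by one argument that needs neither hypothesis (Theorem 2.2). Its only probabilistic inputs are Markov's inequality, the Borel–Cantelli lemma and the ordinary strong law of large numbers.

The principle is that polynomially many centered sums of independent terms, each of variance $O(1/T)$, are uniformly small as soon as their *terms* are uniformly small. The entries of $\mathbf\Psi$ are $o(\sqrt T)$. One application shows that the entries of $\mathbf\Lambda\mathbf\Psi$ are also $o(\sqrt T)$, once the data are standardized. The terms of the sample variances are then $o(1)$, and a second application shows that the sample variances converge.

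The principle itself (Lemma A.1) is a form of the classical exponential bounds of Bennett (1962) and Fuk and Nagaev (1971); we prove it in a few lines. The reduction to the diagonal comes from the works cited above. The multiplicative comparison, and the splitting of the diagonal into factor, cross and noise terms, follow Akama and Tian. The matrix inequality behind that comparison is Ostrowski's (Horn and Johnson 2013, Theorem 4.5.9), and Hansen (2026) makes the same comparison for identity covariance. What we contribute is the two-step control of the diagonal, which is where the difficulty of the theorem lies.

Section 2 states the results and Section 3 concludes. The proofs are in Appendix A, and Section A.1 alone contains the whole proof of the main theorem. Appendix B records two classical results that are needed only for the examples.

## 2 Models and theoretical results

We write $\lambda_i(\cdot)$ and $s_i(\cdot)$ for the $i$th largest eigenvalue and singular value, and $\|\cdot\|$ for the Euclidean or spectral norm.

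**Definition 2.1 ($K$-factor model).** Fix $K\ge0$. Let $\{f_{kt}\}_{1\le k\le K,\,t\ge1}$ and $\{\psi_{jt}\}_{j,t\ge1}$ be independent arrays, each consisting of i.i.d. real variables of mean $0$ and variance $1$. Let $\mathbf F$ and $\mathbf\Psi$ be their $K\times T$ and $N\times T$ upper-left corners. A *$K$-factor model* is
$$\mathbf X=[x_{it}]=\mathbf M+\mathbf L\mathbf F+\mathbf\Lambda\mathbf\Psi,$$
where $\mathbf L=[\ell_{ik}]\in\mathbb R^{N\times K}$ and $\mathbf\Lambda=[g_{ij}]\in\mathbb R^{N\times N}$ are deterministic, and $\mathbf M$ is deterministic with identical columns.

Denote the $i$th rows of $\mathbf L$ and $\mathbf\Lambda$ by $\boldsymbol\ell^i$ and $\mathbf g^i$. The population variances form the diagonal matrix $\mathbf\Delta$ with entries $\|\boldsymbol\ell^i\|^2+\|\mathbf g^i\|^2$. Let every column of $\bar{\mathbf X}$ be the average of the columns of $\mathbf X$, and put
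$$\tilde{\mathbf S}=\frac1T(\mathbf X-\mathbf M)(\mathbf X-\mathbf M)^\top,\qquad \mathbf S=\frac1{T-1}(\mathbf X-\bar{\mathbf X})(\mathbf X-\bar{\mathbf X})^\top .$$
With $\tilde{\mathbf D}=\operatorname{diag}\tilde{\mathbf S}$ and $\mathbf D=\operatorname{diag}\mathbf S$, the two sample correlation matrices are
$$\tilde{\mathbf C}=\tilde{\mathbf D}^{-1/2}\tilde{\mathbf S}\tilde{\mathbf D}^{-1/2},\qquad \mathbf C=\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}.$$

Limits are taken along any fixed sequence of distinct pairs $(N,T)$ with $N/T\to c\in(0,\infty)$; for instance, $T=T(N)$ or $N=N(T)$. The matrices $\mathbf M,\mathbf L,\mathbf\Lambda$ may depend arbitrarily on the pair. We make two assumptions.

**A1** Every diagonal entry of $\mathbf\Delta$ is positive.

**A2** $\mathbb E\psi_{11}^4<\infty$.

**Theorem 2.2.** *Let a $K$-factor model satisfy A1 and A2. There are random variables $\varepsilon=\varepsilon_{N,T}\ge0$, tending to $0$ almost surely, with the following property. Whenever $\varepsilon<1$, the matrices $\mathbf C$ and $\tilde{\mathbf C}$ are defined, and for all $1\le i\le N$,*
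$$(1-\varepsilon)\lambda_i(\mathbf C)\le\lambda_i(\mathbf\Delta^{-1/2}\mathbf S\mathbf\Delta^{-1/2})\le(1+\varepsilon)\lambda_i(\mathbf C),$$
$$(1-\varepsilon)\lambda_i(\tilde{\mathbf C})\le\lambda_i(\mathbf\Delta^{-1/2}\tilde{\mathbf S}\mathbf\Delta^{-1/2})\le(1+\varepsilon)\lambda_i(\tilde{\mathbf C}).$$

This is the uniform asymptotic equality of Akama and Tian (2024, Theorem 2.4). They assume in addition that $\mathbf\Lambda$ is diagonal or that $\mathbb E\,\psi_{11}^4\,|\log|\psi_{11}||^{2+2\eta}<\infty$ for some $\eta>0$.

Heiny (2022, Remark 1.3) notes that four moments are necessary for the convergence of the diagonal. They are also necessary for the comparison of eigenvalues.

**Proposition 2.3.** *For every noise distribution with $\mathbb E\psi_{11}^4=\infty$, there is a $0$-factor model with $T=N$ and $\mathbf\Delta=\mathbf I$ such that, almost surely,*
$$\limsup\frac{\lambda_1(\mathbf S)}{\lambda_1(\mathbf C)}=\limsup\frac{\lambda_1(\tilde{\mathbf S})}{\lambda_1(\tilde{\mathbf C})}=\infty .$$

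For completeness we also derive the applications in Akama and Tian (2024, Theorems 2.6–2.8), by a condensed version of their perturbation argument. The *broken-stick rule* $\mathrm{BS}(\mathbf C)$ equals $i-1$, where $i$ is the first index with $\lambda_i(\mathbf C)\le\sum_{n=i}^N1/n$.

**Model example 1: constant length factor loading model (CLFM).** Here $\mathbf\Lambda=\sigma\mathbf I$ and $\|\boldsymbol\ell^i\|=L$ for all $i$, with constants $\sigma>0$ and $L\ge0$.

**Theorem 2.4** (Akama and Tian). *Let a CLFM satisfy A2. Suppose that $\mathbf L$ has fixed rank $r$, and that $s_r(\mathbf L)\to\infty$ if $r\ge1$. Then, almost surely,*
$$\frac{\lambda_k(\mathbf C)}{s_k(\mathbf L)^2}\to\frac1{L^2+\sigma^2}\quad(1\le k\le r),\qquad \lambda_{r+1}(\mathbf C)\to\frac{\sigma^2(1+\sqrt c)^2}{L^2+\sigma^2}.$$
*If moreover $r=0$ or $\liminf s_r(\mathbf L)^2/\log N>L^2+\sigma^2$, then $\mathrm{BS}(\mathbf C)\to r$ almost surely. The same assertions hold for $\tilde{\mathbf C}$.*

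**Model example 2: asymptotic constant factor loading model (ACFM).** Here the rows of $\mathbf L$ are the first $N$ terms of a fixed sequence $\boldsymbol\ell^i\to\boldsymbol\ell$, and $\mathbf\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ for a fixed positive sequence $\sigma_i\to\sigma>0$.

**Theorem 2.5** (Akama and Tian). *Let an ACFM satisfy A2 and $\sum_{i\le N}\|\boldsymbol\ell^i-\boldsymbol\ell\|^2=o(\log N)$. Almost surely, $\mathrm{BS}(\mathbf C)$ and $\mathrm{BS}(\tilde{\mathbf C})$ tend to $1$ if $\boldsymbol\ell\ne\mathbf 0$, and to $0$ otherwise.*

## 3 Conclusion

The comparison of $\mathbf C$ with $\mathbf S$ requires no structure of $\mathbf\Lambda$ and no moment beyond the fourth. The proof also explains why a logarithm appeared in the earlier hypotheses. For entries bounded by $b$, Talagrand's inequality gives a tail bound of the form $\exp(-\mathrm{const}\cdot\delta^2T/b^2)$ for a deviation $\delta$. A union bound over the rows then asks for $b^2=o(T/\log T)$, while four moments provide only $b^2=o(T)$. Lemma A.1 uses the variance of a sum as well as the size of its terms, and for it $b^2=o(T)$ is enough.

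## A Proofs of theorems

### A.1 Proof of Theorem 2.2

In the following lemma, different sums may depend on each other in any way.

**Lemma A.1 (Small terms give small sums).** *For each pair $(N,T)$, let $W_a=\sum_j\xi_{aj}$ be a family of $O(T^2)$ finite sums. Suppose that the terms of each sum are independent and centered, and that $\max_a\operatorname{Var}W_a=O(1/T)$. If $\max_{a,j}|\xi_{aj}|\to0$ almost surely, then $\max_a|W_a|\to0$ almost surely.*

*Proof.* Fix $\delta>0$. Put $\theta=(\log T)/(2\delta)$ and let $G$ be the event $\{\max_{a,j}|\xi_{aj}|\le\delta\}$. The polynomial $q(u)=1+u+\sqrt T\,u^2$ is positive on $\mathbb R$, and Taylor's formula gives $e^u\le q(u)$ for $|u|\le\frac12\log T$. Hence, uniformly in $a$,
$$\mathbb E\big[1_G\,e^{\pm\theta W_a}\big]\le\mathbb E\prod_jq(\pm\theta\xi_{aj})=\prod_j\big(1+\sqrt T\,\theta^2\,\mathbb E\xi_{aj}^2\big)\le\exp\big(\sqrt T\,\theta^2\operatorname{Var}W_a\big)=O(1).$$
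Since $e^{10\delta\theta}=T^5$, Markov's inequality and a union bound give
$$\mathbb P\big(G\cap\{\max_a|W_a|>10\delta\}\big)=O(T^{-3}).$$
This is summable, because each value of $T$ occurs in $O(T)$ pairs. Almost surely $G$ holds eventually, so the Borel–Cantelli lemma gives $\limsup\max_a|W_a|\le10\delta$ almost surely. Let $\delta\to0$ along a sequence. ∎

Replacing $\mathbf X$ by $\mathbf\Delta^{-1/2}(\mathbf X-\mathbf M)$ changes none of the matrices compared in Theorem 2.2. For the rest of Section A.1 we therefore assume that
$$\mathbf M=\mathbf 0,\qquad\|\boldsymbol\ell^i\|^2+\|\mathbf g^i\|^2=1\quad(1\le i\le N).$$

**Lemma A.2 (Key).** *Almost surely, $\varepsilon:=\max\{\|\mathbf D-\mathbf I\|,\|\tilde{\mathbf D}-\mathbf I\|\}\to0$.*

*Proof.* All limits below hold almost surely, and maxima run over $i,j\le N$, $k\le K$ and $t\le T$. Terms involving factors are absent when $K=0$.

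For an i.i.d. integrable sequence $(\zeta_n)$, the strong law gives $\zeta_n/n\to0$, and hence $\max_{m\le n}|\zeta_m|=o(n)$. Apply this to $(f_{kt}^2)_{t\ge1}$. Apply it also to the $\psi_{jt}^4$, listed so that the first $n^2$ of them fill the $n\times n$ corner for every $n$. As $N=O(T)$, we obtain
$$\max_{k,t}|f_{kt}|=o(\sqrt T),\qquad\max_{j,t}|\psi_{jt}|=o(\sqrt T).\tag{1}$$

*Summing across coordinates.* Put $y_{it}=\sum_jg_{ij}\psi_{jt}$. Then $\mathbb Ey_{it}^2=\|\mathbf g^i\|^2\le1$, and expanding the fourth power gives $\mathbb Ey_{it}^4\le3+\mathbb E\psi_{11}^4$. The $NT$ sums $y_{it}/\sqrt T$ have variance at most $1/T$. Their terms $g_{ij}\psi_{jt}/\sqrt T$ tend to $0$ uniformly, by (1) and $|g_{ij}|\le1$. Lemma A.1 yields
$$\max_{i,t}|y_{it}|=o(\sqrt T).\tag{2}$$

*Summing across time.* Consider the $(K+2)N$ sums
$$U_i=\sum_{t=1}^T\frac{y_{it}^2-\|\mathbf g^i\|^2}T,\qquad V_{ik}=\sum_{t=1}^T\frac{f_{kt}\,y_{it}}T,\qquad\bar y_i=\sum_{t=1}^T\frac{y_{it}}T .$$
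Each has independent centered terms. Each has variance at most $(3+\mathbb E\psi_{11}^4)/T$; for $V_{ik}$ we use $\mathbb E(f_{kt}y_{it})^2=\mathbb Ef_{kt}^2\,\mathbb Ey_{it}^2\le1$. By (1) and (2), the terms tend to $0$ uniformly. Lemma A.1 shows that $U_i$, $V_{ik}$ and $\bar y_i$ tend to $0$ uniformly in $i$ and $k$.

Finally, $x_{it}=\sum_k\ell_{ik}f_{kt}+y_{it}$. With bars denoting time averages,
$$\tilde S_{ii}-1=\boldsymbol\ell^i\big(T^{-1}\mathbf F\mathbf F^\top-\mathbf I_K\big)(\boldsymbol\ell^i)^\top+2\sum_k\ell_{ik}V_{ik}+U_i,\qquad\bar x_i=\sum_k\ell_{ik}\bar f_k+\bar y_i .$$
The strong law gives $T^{-1}\mathbf F\mathbf F^\top\to\mathbf I_K$ and $\bar f_k\to0$. Since $\|\boldsymbol\ell^i\|\le1$ and $K$ is fixed, $\tilde S_{ii}\to1$ and $\bar x_i\to0$ uniformly in $i$. Hence $S_{ii}=\frac T{T-1}(\tilde S_{ii}-\bar x_i^2)\to1$ uniformly as well. ∎

It remains to pass from the diagonal to the eigenvalues. Let $\mathbf A$ be positive semidefinite, and let $\mathbf B$ be diagonal with diagonal entries in $[\alpha,\beta]\subset(0,\infty)$. The matrix $\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2}$ has the same eigenvalues as $\mathbf A^{1/2}\mathbf B^{-1}\mathbf A^{1/2}$, which lies between $\mathbf A/\beta$ and $\mathbf A/\alpha$ in the semidefinite order. By the min-max principle,
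$$\alpha\,\lambda_i(\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2})\le\lambda_i(\mathbf A)\le\beta\,\lambda_i(\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2})\qquad(1\le i\le N).\tag{3}$$
Take $[\alpha,\beta]=[1-\varepsilon,1+\varepsilon]$ and $(\mathbf A,\mathbf B)=(\mathbf S,\mathbf D)$ or $(\tilde{\mathbf S},\tilde{\mathbf D})$. This proves Theorem 2.2. ∎

### A.2 Proof of Proposition 2.3

Let $\mathbf M=\mathbf 0$ and let every row of $\mathbf\Lambda$ be $(0,\dots,0,1)$. Every row of $\mathbf X$ then equals $(\psi_{N1},\dots,\psi_{NN})$. This vector is constant with probability at most $p^{N-1}$, where $p=\sup_x\mathbb P(\psi_{11}=x)<1$. So, almost surely, for large $N$ both correlation matrices are defined, and $\mathbf S=S_{11}\mathbf C$ and $\tilde{\mathbf S}=\tilde S_{11}\tilde{\mathbf C}$.

The differences $d_{Ns}=\psi_{N,2s}-\psi_{N,2s-1}$, for $N\ge2$ and $1\le s\le N/2$, are i.i.d. By the conditional Jensen inequality, their fourth moment is infinite. Therefore $\sum_{N,s}\mathbb P(d_{Ns}^2>bN)=\infty$ for every $b>0$. The second Borel–Cantelli lemma gives $\limsup_N\max_sd_{Ns}^2/N=\infty$ almost surely. The assertion follows from
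$$N\tilde S_{11}\ge(N-1)S_{11}\ge\tfrac12\max_sd_{Ns}^2 .\qquad∎$$

### A.3 Proof of Theorems 2.4 and 2.5

All limits hold almost surely. To treat $\mathbf C$, let $\mathbf H=\mathbf I_T-T^{-1}\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is a column of ones. To treat $\tilde{\mathbf C}$, let $\mathbf H=\mathbf I_T$ and read $\tilde{\mathbf C}$ for $\mathbf C$ below. Put
$$\mathbf Y=T^{-1/2}(\mathbf L\mathbf F+\mathbf\Lambda\mathbf\Psi)\mathbf H,$$
so that $\mathbf Y\mathbf Y^\top$ equals $\frac{T-1}T\mathbf S$ or $\tilde{\mathbf S}$, respectively.

The strong law gives $T^{-1}\mathbf F\mathbf H\mathbf F^\top\to\mathbf I_K$. By the min-max principle, $s_k(T^{-1/2}\mathbf L\mathbf F\mathbf H)=(1+o(1))s_k(\mathbf L)$. In both examples $\|\mathbf\Lambda\|$ is bounded, so Propositions B.1 and B.2 give
$$s_k(\mathbf Y)=(1+o(1))\,s_k(\mathbf L)+O(1).\tag{4}$$
For each fixed $i$, the broken-stick threshold satisfies
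$$\sum_{n=i}^N\frac1n=\log N+O(1).\tag{5}$$

*Proof of Theorem 2.4.* Here $\mathbf\Delta=(L^2+\sigma^2)\mathbf I$, so Theorem 2.2 gives
$$\lambda_k(\mathbf C)=(1+o(1))\,\frac{s_k(\mathbf Y)^2}{L^2+\sigma^2}.$$
For $k\le r$, the claim follows from (4).

The matrix $\mathbf Y$ differs from $\sigma T^{-1/2}\mathbf\Psi\mathbf H$ by a matrix of rank at most $r$, and from $\sigma T^{-1/2}\mathbf\Psi$ by one of rank at most $r+1$. Since $\|\mathbf H\|\le1$, Proposition B.1 gives
$$\sigma\,s_{2r+2}(T^{-1/2}\mathbf\Psi)\le s_{r+1}(\mathbf Y)\le\sigma\,s_1(T^{-1/2}\mathbf\Psi).$$
Both bounds tend to $\sigma(1+\sqrt c)$ by Proposition B.2, which gives the limit of $\lambda_{r+1}(\mathbf C)$.

Under the additional hypothesis, $\liminf\lambda_k(\mathbf C)/\log N>1$ for $k\le r$, while $\lambda_{r+1}(\mathbf C)$ is bounded. By (5), $\mathrm{BS}(\mathbf C)=r$ eventually. ∎

*Proof of Theorem 2.5.* The diagonal entries of $\mathbf\Delta$ lie in a fixed compact subset of $(0,\infty)$. By Theorem 2.2 and (3), $\lambda_k(\mathbf C)$ eventually lies between two fixed positive multiples of $s_k(\mathbf Y)^2$. Moreover,
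$$\|\mathbf L-\mathbf 1\boldsymbol\ell\|^2\le\sum_{i\le N}\|\boldsymbol\ell^i-\boldsymbol\ell\|^2=o(\log N).$$
Proposition B.1 and (4) now give
$$s_1(\mathbf Y)=(1+o(1))\sqrt N\,\|\boldsymbol\ell\|+o(\sqrt{\log N}),\qquad s_2(\mathbf Y)=o(\sqrt{\log N}).$$
Thus $\lambda_2(\mathbf C)=o(\log N)$, while $\lambda_1(\mathbf C)$ has order $N$ if $\boldsymbol\ell\ne\mathbf 0$ and is $o(\log N)$ otherwise. Comparison with (5) completes the proof. ∎

## B Some useful lemmas

These classical results are used only in Section A.3.

**Proposition B.1** (Bai and Silverstein 2010, Theorem A.8). *For matrices $\mathbf A,\mathbf B$ of the same size and integers $i,j\ge0$,*
$$s_{i+j+1}(\mathbf A+\mathbf B)\le s_{i+1}(\mathbf A)+s_{j+1}(\mathbf B).$$
*In particular, $|s_k(\mathbf A+\mathbf B)-s_k(\mathbf A)|\le\|\mathbf B\|$, and $s_{k+m}(\mathbf A+\mathbf B)\le s_k(\mathbf A)$ if $\operatorname{rank}\mathbf B\le m$.*

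**Proposition B.2.** *Under A2, $s_m(T^{-1/2}\mathbf\Psi)\to1+\sqrt c$ almost surely for every fixed $m\ge1$.*

*Proof.* First let $N=N(T)$. The case $m=1$ is Theorem 3.1 of Yin, Bai and Krishnaiah (1988), and it gives the upper bound for every $m$. By the Marčenko–Pastur theorem (Bai and Silverstein 2010, Theorem 3.6), the empirical spectral distribution of $T^{-1}\mathbf\Psi\mathbf\Psi^\top$ converges almost surely to a law whose support has right endpoint $(1+\sqrt c)^2$. The number of eigenvalues above any smaller level therefore tends to infinity, which gives the lower bound.

For a general sequence of pairs, note that adding rows does not decrease $s_m$. Compare $\mathbf\Psi$ with the corners having $\lfloor(c\pm\delta)T\rfloor$ rows and $T$ columns, and let $\delta\to0$ along a sequence. ∎
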